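# EFFICIENT MARKOV EQUILIBRIA WITH IMPERFECTLY CORRELATED EXPONENTIAL BANDITS

Claude

*Autonomous unpublished manuscript*

## Abstract

We study continuous-time experimentation with exponential bandits whose risky arms are positively but imperfectly correlated: either all are bad, or each is good independently with the same probability. The common posterior then records how much each player has experimented. For two players and any such correlation, we construct a symmetric Markov perfect equilibrium in which both experiment at full intensity up to the best common cut-off. For any number of players and every ε > 0, the same plan is the outcome of a Markov perfect ε-equilibrium. The plan is first best under an explicit condition, which holds for instance if a good arm pays at least twice as much as the safe one. For all parameters, its payoff approaches the first best as the correlation tends to one. The impossibility of efficient Markov play in the exponential bandit game therefore depends on the correlation being exactly perfect.

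Keywords: Strategic Experimentation, Correlated Bandits, Markov Perfect Equilibrium, Free-Riding.

## 1 Introduction

This article asks whether free-riding must make Markov equilibria of experimentation games inefficient. In the game of Keller, Rady and Cripps (2005), henceforth KRC, it must. Their players divide a resource between a safe and a risky arm, see each other's actions and breakthroughs, and condition on the common posterior belief. All risky arms have the same type. We relax this last assumption and keep the others.

In our model an innovation is sound with probability $p$. If it is unsound, every risky arm is bad. If it is sound, each arm is good independently with probability $q$. A new crop variety, say, may be worthless, or it may be valuable and still fail on a particular farm. KRC study $q=1$, and we study $q<1$. With two players, this covers every symmetric prior whose correlation lies strictly between zero and one.

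Our benchmark is the *cut-off plan*, in which everybody experiments at full intensity until the best common stopping point. It is first best if the stakes are not too low. Whatever the stakes, its shortfall vanishes as $q\to1$ (Proposition 3.1).

The main result is that, with two players and any $q<1$, this plan is the outcome of a symmetric Markov perfect equilibrium (Proposition 5.1). With any number of players, it is the outcome of a Markov perfect ε-equilibrium for every ε > 0 (Proposition 6.1). At $q=1$ both statements fail by a fixed margin whenever the plan involves experimentation (Proposition 4.1). The best two-player Markov payoff is thus discontinuous at perfect correlation.

The starting point is an observation of KRC. In their infinite-switching equilibria the belief does the work of a trigger strategy, because nobody takes his turn until the previous player has moved the belief far enough. This yields an almost efficient amount of experimentation, but too slowly, since a scalar belief cannot keep accounts for players who experiment simultaneously. When $q<1$, a player's failures say slightly more about his own arm than about the others. The posterior then determines each player's cumulative experimentation, and a player who shirks becomes identifiable as the more optimistic one.

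It remains to make a response to shirking credible. The obvious rule, that whoever is ahead waits for the other, fails: the leader prefers to postpone his wait. In our equilibrium he postpones it until the laggard is only just willing to catch up. The two players' indifference curves then enclose a region that narrows to the cooperative stopping point. Outside this region the laggard receives a better deal, so he must be kept from drifting out, and an equilibrium must be specified there too. We do both with staircases of states at which the players wait alternately. These let us join different continuation equilibria without either player being able to move to the one he prefers.

Markovian inefficiency was established by Bolton and Harris (1999) for Brownian bandits, by KRC, and by Keller and Rady (2010) for Poisson bandits. Das, Klein and Schmid (2020) allow unequal learning rates but keep a common type. Hörner, Klein and Rady (2022) drop the Markov restriction in a discrete-time game with binary actions. They obtain efficiency in the frequent-action limit when payoffs have a Brownian component. With conclusive news alone, their equilibria stop at the single-agent cut-off. Like KRC's infinite-switching equilibria, our exact equilibrium uses arbitrarily small contributions, and we make no claim about that discrete game. Other remedies for free-riding use private payoffs (Heidhues, Rady and Strack, 2015; Renault, Solan and Vieille, 2025) or transfers (Cvitanić and Georgiadis, 2016).

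Closest to us are Klein and Rady (2011) and Klein (2013), who find efficient Markov equilibria for certain stakes when arms are *negatively* correlated. Imperfect positive correlation has been studied with irreversible exit by Rosenberg, Salomon and Vieille (2013), and by Murto and Välimäki (2011), who use a common-factor prior and private outcomes. We know of no earlier construction of Markov equilibria for this correlation with public outcomes and reversible choices.

Two further ideas are borrowed. That individual stocks allow Markov strategies to support cooperation goes back to Fudenberg and Tirole (1983). That irreversible contributions must be matched gradually is the theme of Lockwood and Thomas (2002) and Matthews (2013).

Section 2 presents the model, Section 3 the cooperative benchmark, and Section 4 the equilibrium concept. Sections 5 and 6 treat two players and many players, and Section 7 concludes. The Appendix contains the longer calculations.

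## 2 Correlated Exponential Bandits

There are $N\ge2$ players with discount rate $r>0$. Each divides a unit resource between a safe arm with flow payoff $s>0$ and a risky arm of type $\theta_i\in\{0,1\}$. A share $k$ on the risky arm produces lump sums of mean $g>s$ at rate $k\theta_i$, independently across players given the types. The time unit is thus chosen so that KRC's arrival rate $\lambda$ equals one. Payoffs are in per-period units, and actions and outcomes are public. A player *works* when he uses only the risky arm and *rests* when he uses only the safe one.

The prior is the one described above, with $p,q\in(0,1)$. Define $\alpha$, $\beta$ and $x^0$ by

$$\alpha=\frac{rs}{(1+r)(g-s)},\qquad \beta=\frac{1-p}{p(1-q)^N},\qquad \alpha e^{-x^0}=\frac q{1-q}.$$

Let $x_i$ be $x^0$ plus the amount that player $i$ has allocated to his risky arm so far. Until the first breakthrough, the posterior probability of $\theta$ is proportional to

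$$\prod_i(\alpha e^{-x_i})^{\theta_i}+\beta\,1_{\{\theta=0\}}.\tag{1}$$

This is an exponential family with full support and natural parameter $-x$. Hence $x$ is in one-to-one correspondence with the posterior, and even with its vector of marginals. *Conditioning on $x$ is the same as conditioning on the belief.* The weights (1) sum to $P+\beta$, where

$$a(\xi)=1+\alpha e^{-\xi},\qquad P=\prod_j a(x_j),\qquad P_{-i}=P/a(x_i).$$

The first breakthrough shows that the innovation is sound and makes the arms independent. The single-agent policy is then both efficient and a best response to anything, so we always prescribe it. By KRC's Proposition 3.1, a player without a breakthrough of his own then works while the odds $\alpha e^{-x_i}$ exceed $\alpha$. His value is $s+s\,w(x_i)/a(x_i)$, where

$$w(\xi)=\frac{re^{-\xi}+e^{r\xi}}{1+r}-1\quad(\xi\le0),\qquad w(\xi)=0\quad(\xi\ge0).$$

The function $w$ is $C^1$ and nonincreasing. For $\xi\le0$,

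$$rw-w'=r(e^{-\xi}-1),\qquad w+w'=e^{r\xi}-1.\tag{2}$$

Play before the first breakthrough is described by a *path*, an absolutely continuous function $x(\cdot)$ with $\dot x\in[0,1]^N$.

**Lemma 2.1** *A path starting at $x$ gives player $i$ the payoff $s+sU_i/(P(x)+\beta)$, where*

$$U_i=\int_0^\infty e^{-rt}\sum_j f_{ij}(x(t))\,\dot x_j(t)\,dt,$$

$$f_{ii}=r\big[(e^{-x_i}-1)P_{-i}-\beta\big],\qquad f_{ij}=-w(x_i)\,\partial_jP_{-i}\ge0\quad(j\ne i).$$

PROOF: The probability of $\theta$ and no breakthrough by time $t$ is the weight (1) at $x(t)$ divided by $P(x)+\beta$. The event $\theta_i=1$ has weight $\alpha e^{-x_i}P_{-i}$. On it, a unit of own work gains $r(g-s)$ in current payoff and $g-s$ through a breakthrough. The event $\theta_i=0$ has weight $P_{-i}+\beta$, and on it the unit costs $rs$. The net gain is $sf_{ii}$. A breakthrough by $j\neq i$ has weighted intensity $\alpha e^{-x_j}P_{-j}\dot x_j$ and is worth $sw(x_i)/a(x_i)$ to player $i$. *Q.E.D.*

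We call $\sum_jf_{ij}\dot x_j$ player $i$'s *flow*. When everybody works, it equals $F_i=\sum_jf_{ij}$. We often use the following property, which is immediate from the formulas.

> **(M)** The functions $f_{ii}$ and $F_i$ are negative where $x_i\ge0$, and strictly decreasing in every coordinate where $x_i<0$.

Since $U_i$ is linear in $\dot x$, it is continuous under locally uniform convergence of paths.

## 3 The Cooperative Problem

Write $\mathbf 1=(1,\dots,1)$ and let $x^*<0$ be the unique solution of $F_i(x^*\mathbf 1)=0$. In the *cut-off plan*, all players work while their common coordinate is below $x^*$ and rest afterwards. A plan is *first best* if it maximizes the average payoff over all plans. Let $V_N^*$ and $p_N^*$ denote KRC's cooperative value and cut-off for $q=1$.

**Proposition 3.1 (Cooperative solution)**

*(i) The cut-off plan is optimal among plans that give all players the same allocation until the first breakthrough.*

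*(ii) It is first best if*

$$(1+r)\frac gs+e^{rx^0}\ge2,\tag{3}$$

*and so for every $p$ and $q$ if $g\ge2s$ or $r\ge1$.*

*(iii) For all parameters, both its payoff and the first-best payoff lie within $g(1-q^N)$ of $V_N^*(p)$.*

PROOF: Part (i) holds because $F_i(\xi\mathbf 1)$ is positive for $\xi<x^*$ and negative for $\xi>x^*$. Part (ii) is proved in the Appendix.

For (iii), the priors for $q$ and for $1$ differ by at most $1-q^N$ in total variation. The payoff of any policy therefore differs by at most $g(1-q^N)$. This bounds the first-best payoff from above. KRC's optimal policy treats the players equally, so (i) bounds the cut-off plan's payoff from below. *Q.E.D.*

Some condition like (3) is needed. With low stakes the planner may prefer to let one player continue alone at the end, as the Appendix shows.

## 4 The Strategic Problem

### Strategies and equilibrium

We use strategies that are simple in KRC's sense. A Markov strategy of player $j$ is a Borel set $R_j$ of states, his *rest set*. Discontinuous strategies in several dimensions require a convention for the resulting motion. A path *obeys* $R_j$ if

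* **(O1)** $\dot x_j(t)=1$ for almost every $t$ with $x(t)\notin R_j$;
* **(O2)** whenever $(x_j(t),x_{-j}(u))\in R_j$ for all $u\in[t,t']$, we have $x_j(t')=x_j(t)$.

So a player works outside his rest set, and stays put for as long as staying put keeps the state in it. In particular, $\dot x_j=0$ in the interior of $R_j$. If other players keep pushing back the edge of his rest set, he follows it with an interior allocation. For KRC's simple strategies, these rules give the usual law of motion.

A profile of rest sets is a *Markov perfect ε-equilibrium* if the following hold from every state.

1. Some path obeys all the rest sets.
2. For each player $i$, every feasible $x_i(\cdot)$ is part of a path that obeys the others' rest sets.
3. No path that obeys the others' rest sets gives player $i$ more than ε above his payoff on any path that obeys them all.

A *Markov perfect equilibrium* (MPE) is the case ε = 0. No deviation is excluded for lack of a solution, and where there are several solutions the deviator may pick his favorite.

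### Perfect correlation

When $q=1$, the belief depends only on the total amount of experimentation $Y$, so Markov rest sets are sets of values of $Y$. KRC's inefficiency result holds under our definition, with a margin.

**Proposition 4.1 (Inefficiency at $q=1$)** *Let $q=1$ and $p>p_N^*$. There is $\varepsilon_0>0$ such that every Markov perfect $\varepsilon_0$-equilibrium has average payoff at most $V_N^*(p)-\varepsilon_0$.*

PROOF: The unique efficient path is $Y(t)=\min\{Nt,Y^*\}$, where $Y^*>0$ corresponds to $p_N^*$. If the claim fails, there are $\varepsilon_n$-equilibria, with $\varepsilon_n\to0$, whose paths converge to it. Let $O_n$ be the union of the interiors of their rest sets. Total intensity is at most $N-1$ on $O_n$, so the measure of $O_n\cap[0,Y^*]$ tends to zero.

Start at $Y^*-d$ for a small $d>0$. Along the tails of these paths, player 1's payoff tends to the efficient one. This is $s+O(d^2)$, because the efficient flow vanishes at $Y^*$.

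Now let him allocate $1$ on $O_n$ and $1/n$ elsewhere until $Y^*$ is reached. Let the others rest in the interiors of their rest sets and work elsewhere. Total intensity is at least one, so this defines a path. It satisfies (O2) for the others because player 1 always moves. From $Y^*$ on, let him rest while the others obey. In the limit he gets $d$ units of information at no cost, a gain over $s$ of order $d$. For small $d$ this contradicts $\varepsilon_n\to0$. *Q.E.D.*

### A representation of payoffs

Return to $q<1$ and put $c_i=\beta-w(x_i)P_{-i}$. By (2),

$$\partial_jc_i=f_{ij}\ \ (j\ne i),\qquad \partial_ic_i-rc_i=\begin{cases}f_{ii}&\text{if }x_i\le0,\\ -r\beta\ \ge f_{ii}&\text{if }x_i\ge0.\end{cases}\tag{4}$$

Integrating the derivative of $e^{-rt}c_i(x(t))$ gives

$$c_i(x(0))+U_i\le\int_0^\infty re^{-rt}(1-\dot x_i)\,c_i(x(t))\,dt,\tag{5}$$

with equality if player $i$ does not experiment while $x_i>0$. Our equilibrium paths have this property. It therefore suffices to check incentives for the right-hand side of (5), which we call the player's *value*. In these terms a player earns $c_i$ while resting and nothing while working.

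## 5 Two Players

**Proposition 5.1 (Exact implementation)** *Let $N=2$. For all $p,q\in(0,1)$, $r>0$ and $g>s>0$, there is a symmetric MPE with a unique path from every state, whose path from the prior is the cut-off plan. Under (3), this equilibrium is first best.*

Propositions 3.1, 4.1 and 5.1 together give the discontinuity announced in the introduction. For $p>p_2^*$, the supremum of average MPE payoffs tends to $V_2^*(p)$ as $q\uparrow1$, but is strictly smaller at $q=1$.

The construction uses only $\beta>0$ and a lower bound on the coordinates. Every positively correlated prior with full support on $\{0,1\}^2$ has the form (1), with $1+\beta$ its odds ratio. So we also obtain existence of an MPE for all these priors, symmetric or not.

We describe play on the half-plane where $z=x_2-x_1\ge0$, so that player 1 is the laggard. Play on the other half is the mirror image. The equilibrium has four kinds of states:

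* the *joint region*, where both players work;
* the *solo region*, where only the laggard works;
* the *stopping region*, where both rest;
* *walls*, which are curves in the rest set of one player, their *owner*, along which the other works.

### 5.1 The central wall

Let $\gamma(b)=-\ln(1+\beta/a(b))$, so that $f_{11}>0$ exactly when $x_1<\gamma(x_2)$. We have $-1<\gamma'<0$. Hence $\gamma$ has a unique fixed point $\bar x$, and on our half-plane $f_{11}\le0$ implies $f_{22}\le0$. Also $\bar x<x^*$, since $F_1=f_{12}>0$ at $(\bar x,\bar x)$.

By (4), $e^{-rx_1}c_1$ increases in $x_1$ up to $\gamma(x_2)$ and decreases afterwards. Its maximum $\psi(x_2)$ is strictly increasing in $x_2$. Along the diagonal, $e^{-rx_1}c_1$ increases up to $x^*$, where we call its value $\psi^*$. Thus $\psi(\bar x)<\psi^*<\psi(x^*)$, and there is a unique $b_0\in(\bar x,x^*)$ with $\psi(b_0)=\psi^*$.

For $\xi\in[\gamma(b_0),x^*]$, the quantity $e^{-r\xi}c_1(\xi,b)$ is at most $\psi^*$ at $b=\max\{\xi,b_0\}$ and at least $\psi^*$ at $b=x^*$. It is strictly increasing in $b$, so a unique $\phi(\xi)$ between these values satisfies

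$$c_1(\xi,\phi(\xi))=\psi^*e^{r\xi}.\tag{6}$$

We have $\phi(\gamma(b_0))=b_0$ and $\phi(x^*)=x^*$. Strictly between the end points, $f_{11}<0<F_1$, so $\phi'=-f_{11}/f_{12}\in(0,1)$. Setting $\phi=b_0$ to the left of $\gamma(b_0)$ extends $\phi$ to a $C^1$ function.

The graph of $\phi$ is the laggard's indifference curve. On it, working without a break until $(x^*,x^*)$ is reached is exactly as good as being left alone.

### 5.2 The outer region

Suppose $x_2\ge b_0$ and $x_1\le\gamma(x_2)$. If player 2 rests while player 1 works until $\gamma(x_2)$, their values are

$$A(x)=e^{rx_1}\psi(x_2),\qquad B(x)=\int_0^\infty re^{-rt}c_2\big(\min\{x_1+t,\gamma(x_2)\},x_2\big)\,dt.$$

Note that $\partial_1B=r(B-c_2)$. Define

$$\Theta=\partial_2B-rc_2,\qquad \Lambda=\partial_2A-r(A-c_1).$$

Here $\Theta$ is player 2's marginal gain from working, and $\Lambda$ is player 1's marginal gain from resting while player 2 works. Since $e^{-rx_1}c_1$ increases in $x_1$ on this region, so does $e^{-rx_1}\Lambda$.

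**Lemma 5.1** *For $b\in[b_0,0)$ there is $\sigma(b)<\gamma(b)$ such that $\Theta(x_1,b)$ has the sign of $\sigma(b)-x_1$. The function $\sigma$ is analytic, $\sigma'<0$, and $\sigma(b)\to-\infty$ as $b\uparrow0$. Both $f_{11}$ and $f_{22}$ are positive at $(\sigma(b),b)$. For $x_2\ge0$ we have $\Theta<0$.*

PROOF: See the Appendix. *Q.E.D.*

Set $\sigma=-\infty$ on $[0,\infty)$. Choose $\hat b\in(b_0,0)$ with $\sigma(\hat b)\le x^0$, and enlarge the state space to $[\sigma(\hat b),\infty)^2$. An equilibrium on this quadrant restricts to one on the original quadrant.

The function $\Lambda(\sigma(b),b)$ is analytic, so it changes sign finitely often on $[b_0,\hat b]$. Choose $b_0<b_1<\dots<b_n=\hat b$ so that it has a constant weak sign on each $[b_k,b_{k+1}]$. Take the partition fine enough that $f_{11}$ and $f_{22}$ are positive at each point $(\sigma(b_k),b_{k+1})$. Call strip $k$ *stepped* if the function is nonnegative on $[b_k,b_{k+1}]$, and *plain* otherwise. Let $o_k=(\sigma(b_k),b_k)$ and $z_k=b_k-\sigma(b_k)$.

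The *provisional profile* is the following.

* The *central wall*, owned by player 2, is the graph of $\phi$ over $[\sigma(b_0),x^*)$.
* The stopping region consists of the states with $x_1\ge x^*$, and those above the graph of $\phi$ with $x_1\ge\gamma(x_2)$.
* The solo region is $\{x_2>b_0,\ \sigma(x_2)\le x_1<\gamma(x_2)\}$, except that for each stepped strip we remove the states with $b_k<x_2<b_{k+1}$ and $x_1\le\sigma(b_k)$.
* Each stepped strip has a *riser* $\{\sigma(b_k)\}\times(b_k,b_{k+1})$, a wall owned by player 1.
* All other states are joint.

From a joint state with $z\le z_0$, the path runs diagonally to the graph of $\phi$ and follows it to $(x^*,x^*)$. From a joint state with $z>z_0$, it runs diagonally to the solo region, or to a riser, which it climbs to the solo region. Risers correspond to the exchange of roles in KRC's two-player equilibria.

An owner *crosses* a wall if he moves the state to its far side by working when he should wait. So far, no crossing pays.

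* On the curved part of the central wall, player 2's flow is $(1-\phi')f_{21}+\phi'F_2>0$. His value therefore exceeds $c_2$ on the curved part, and exceeds $B$ on the flat part. These are his values on the far side.
* On a riser, $\Lambda>0$ because $e^{-rx_1}\Lambda$ increases in $x_1$. Player 1's value exceeds the far-side value $A$ by $\int_0^{b_{k+1}-x_2}e^{-rt}\Lambda(x_1,x_2+t)\,dt$.

The profile is not yet an equilibrium. Let $K$ consist of $0$ and the indices of the stepped strips. For $k\in K$, values jump across the diagonal ray that leads to $o_k$, and a player can move the state across this ray by pausing.

### 5.3 Staircases

Fix $0<\ell<\eta<\min_k(b_{k+1}-b_k)$. For each $k\in K$ define

$$h_0=o_k-(\eta,0),\qquad v_m=h_m-(0,\ell),\qquad h_{m+1}=v_m-(\ell,0).$$

Give player 2 the *long wall* $(h_0,o_k]$ and the short horizontal walls $(h_{m+1},v_m]$. Give player 1 the short vertical walls $(v_m,h_m]$. Only finitely many of these meet the state space. The $k$th staircase lies in the band $z_k\le z\le z_k+\eta$, and these bands are disjoint. Apart from $o_k$, it consists of previously joint states. This completes the profile.

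A player who pauses in order to steer the state through a staircase now runs into a wall where his opponent waits for him. He can pass through only by crossing one of his own walls.

**Lemma 5.2** *If $\eta$ is small, and $\ell$ is small given $\eta$, crossing a wall of a staircase lowers its owner's value.*

PROOF: Consider states with $z_k<z\le z_k+\eta$ and $x_2\le b_k$. Let $G^+$ be the provisional values there. Let $G^-$ be the values when both work until $x_2=b_k$, player 2 rests until $o_k$ is reached, and the provisional path is followed from $o_k$. Extend both continuously to $z=z_k$.

First,

$$G_2^-(o_k)\ge B(o_k)\ge G_2^+(o_k).$$

The first inequality is strict if $k=0$, and an equality otherwise. The second is an equality for a plain strip. It is strict for a stepped strip, because $\partial_2B\le rc_2<rB$ on the riser. So for small $\eta$ we have $G_2^->G_2^+$ on all of $[h_0,o_k]$.

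Second, $G_1^-(h_0)=e^{rx_1}\psi(b_k)$, where $x_1$ is the first coordinate of $h_0$. The provisional path from $h_0$ reaches the solo region or a riser at some level $b>b_k$, and player 1's value there is at least $A$. Hence $G_1^+(h_0)\ge e^{rx_1}\psi(b)>G_1^-(h_0)$.

At $h_0-t\mathbf 1$, all four values are multiplied by $e^{-rt}$. Both strict inequalities therefore hold with a uniform margin on the bounded part of this ray along which the staircase runs.

A path from just above or to the left of the staircase rests on at most one short vertical wall and then follows a provisional path. A path from just below or to the right rests on at most one short horizontal wall and then proceeds to the long wall. Each short rest lasts at most $\ell$. As $\ell\to0$, values on the two sides therefore approach $G^+$ and $G^-$ uniformly. Vertical walls belong to the first side and horizontal walls to the second, so the strict inequalities give the claim. *Q.E.D.*

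### 5.4 Verification

PROOF OF PROPOSITION 5.1: Take $\eta$ and $\ell$ as in Lemma 5.2.

*Step 1: Paths.* The paths described above obey both rest sets, and the one from the prior is the cut-off plan. We check that they are unique.

Off the walls, the boundary of $R_j$ consists of strictly decreasing curves and segments on which $x_j$ is constant. Paths are monotone, so $\dot x_j=0$ almost everywhere on this boundary. Thus (O1) and (O2) determine both speeds off the walls.

On a straight wall the owner stays put by (O2), and the other player works by (O1). At a corner that belongs to a wall, the other player's coordinate must increase at once. Otherwise (O2) would hold the state at the corner, contrary to (O1). So the path cannot turn onto a perpendicular wall that begins there.

On the curved wall, player 2 cannot rise above the graph, since he rests there. He cannot fall below it, since he works there and $\phi'<1$.

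Now fix an arbitrary $x_i(\cdot)$. Let player $j$ work outside $R_j$, keep pace along his curved wall, and rest elsewhere in $R_j$. Let each phase begin at the infimum of the times at which the previous one ceases to apply. Coordinates are monotone and there are finitely many walls, so there are finitely many phases. The resulting path obeys $R_j$.

*Step 2: Participation.* Let $G_i$ be player $i$'s value under the profile. At joint states with $z\le z_0$ we have $x\le x^*\mathbf 1$, so $F_1,F_2\ge0$. At the other joint states, and on risers and staircases, $f_{11},f_{22}>0$ by (M). Both flows are also nonnegative in the solo region and on the central wall. So all flows on prescribed paths are nonnegative, and nobody experiments with a positive coordinate. Thus (5) holds with equality, and

$$G_i\ge c_i.\tag{7}$$

*Step 3: The joint region.* Divide this region into finitely many cells according to the arc on which diagonal motion ends. On each cell, $G_i=e^{rx_j}H_i(x_i-x_j)$ for a $C^1$ function $H_i$, so $(\partial_1+\partial_2)G_i=rG_i$. We claim that

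$$\partial_iG_i\ge rc_i.\tag{8}$$

Along a diagonal segment, $e^{-rx_j}\partial_iG_i$ is constant, while $e^{-rx_j}c_i$ has derivative $e^{-rx_j}F_i\ge0$. It is therefore enough to check (8) on the terminal arc. There are two cases.

Suppose the path continues along the arc, with player $j$ working and player $i$ held back. This covers all walls, and the horizontal edges of the solo region at the top of stepped strips. Along the arc,

$$d(e^{-rx_j}G_i)=re^{-rx_j}c_i\,d(x_i-x_j),$$

so (8) holds for $i$ with equality. For the other player, $e^{-rx_j}G_j$ is constant on the cell. Hence $\partial_jG_j=rG_j\ge rc_j$ by (7).

Otherwise the arc is the graph of $\sigma$ in a plain strip, where $(G_1,G_2)=(A,B)$. The gradients of $G_1-A$ and $G_2-B$ are then multiples of $(1,-\sigma')$, and $(\partial_1+\partial_2)G_i=rG_i$ determines the multiples. Since $\Theta=0$ on the arc, we get $\partial_2G_2=\partial_2B=rc_2$. Since $\sigma'<0$ and $\Lambda\le0$, we get

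$$\partial_1G_1=rA-\frac{\partial_2A}{1-\sigma'}\ge rA-\partial_2A=rc_1-\Lambda\ge rc_1.$$

*Step 4: Jumps.* Off the walls, the prescribed path depends continuously on its starting point. A ray that just hits the end of a wall and one that just misses it differ only by a short rest. Neighboring rays could separate at the beginning of a wall. But each wall begins on the boundary of the state space or at the end of another wall, and that other wall intercepts the rays on one side and delivers them to the junction.

So values jump only between a wall and its far side. By (6) and $\psi(b_0)=\psi^*$, player 1's value is continuous across the central wall.

Consider any path that obeys $R_j$. Player $j$ never crosses his own walls. A monotone path cannot reach a straight wall from its far side. Nor can player $i$ reach his own curved wall from the far side, because $j$ rests there. Hence $G_i(x(t))$ is continuous except when $i$ crosses one of his own walls. This happens finitely often, and each jump is downward by Section 5.2 and Lemma 5.2.

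*Step 5: Optimality.* Between jumps, $G_i(x(t))$ is a continuous selection from finitely many locally Lipschitz functions, so it is locally Lipschitz. At almost every time, its derivative is given by the formula for the current cell. We show that

$$r(1-\dot x_i)c_i+\frac{d}{dt}G_i(x(t))\le rG_i\quad\text{almost everywhere.}\tag{9}$$

* In the joint region, $\dot x_j=1$ and (9) follows from (8).
* On a wall of player $i$, $\dot x_j=1$ and the velocity is almost everywhere tangent to the wall. It is thus the prescribed velocity, and (9) is an equality.
* On a wall of player $j$, $e^{-rx_i}G_i$ is constant. In the solo region where $i$ works, it depends only on $x_j$, and $\dot x_j=0$. In both cases (9) reduces to $(1-\dot x_i)(G_i-c_i)\ge0$, which holds by (7).
* In the solo region where $i$ rests, $\dot x_j=1$ and (9) reduces to $\dot x_i\Theta\le0$, which holds by Lemma 5.1.
* In the stopping region, $\dot x_j=0$ and $G_i=c_i$. Both $f_{11}$ and $f_{22}$ are nonpositive there, so (9) follows from (4).

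Multiply (9) by $e^{-rt}$ and integrate. Since $G_i$ is bounded and its jumps are downward, the right-hand side of (5) is at most $G_i(x(0))$. The prescribed path attains this value. *Q.E.D.*

## 6 Many Players

With three or more players, several leaders may have to wait at once, and each would like to fine-tune the timing of his rest. We do not solve this timing game exactly. Instead we make all waits so short that the gain from fine-tuning is negligible.

**Proposition 6.1 (Implementation with $N$ players)** *For all $N\ge2$, $p,q\in(0,1)$, $r>0$, $g>s>0$ and $\varepsilon>0$, there is a symmetric Markov perfect ε-equilibrium whose unique path from the prior is the cut-off plan. Under (3), this path is first best.*

Let $\chi_i=\max\{f_{ii},\min_jF_j\}$, and call player $i$ *active* where $\chi_i>0$. By (M), once $\chi_i\le0$, any movement of the state makes $\chi_i$ negative for good. On the *reference path* from a state, active players work and inactive ones rest. Every player's flow on it is nonnegative. From the prior, it is the cut-off plan.

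Fix $\delta>0$ and put $L=4N\delta$. The *bands* are the intervals $[\delta,2\delta]+mL$ with $m\in\mathbb Z$. An active player $l$ *blocks* player $j$ if $x_j-x_l$ lies in a band. Let $R_j$ be the set of states where $j$ is inactive or blocked. The rule resembles clock synchronization in distributed computing, where a process waits for neighbors that fall behind.

Blocking has no cycles. Around a cycle the differences would sum to zero, whereas a sum of between 1 and $N$ numbers from the bands lies in $[\delta,2N\delta]+L\mathbb Z$.

**Lemma 6.1 (Lockstep)** *These rest sets satisfy requirements 1 and 2 of Section 4. Consider a path that obeys all of them, except possibly that of one deviator $i$. On a bounded time interval where the active set is constant, let $\nu=\dot x_i$ if there is an active deviator, and $\nu=1$ otherwise. Then every active player $j$ who obeys satisfies*

$$\Big|\int(\dot x_j-\nu)\,dt\Big|\le3N^2\delta.$$

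**Lemma 6.2 (Crowding out)** *Start at a state where player $i$ is inactive, and let every other player work exactly while active. Then player $i$ does best by resting forever.*

Both lemmas are proved in the Appendix.

PROOF OF PROPOSITION 6.1: Nobody is blocked near the diagonal, so the unique path from the prior is the cut-off plan.

Suppose requirement 3 fails for a fixed ε along a sequence $\delta\to0$. Pass to a subsequence on which the deviator $i$ is fixed, and the initial states, the obeying paths and the deviation paths converge. We have $x_i<0$ initially, since otherwise resting is optimal against anything. Other coordinates may tend to $+\infty$. Such players never move, and all formulas extend continuously with $a=1$ and $w=0$.

By Lemma 6.1, the obeying paths converge to the reference path. Let $y$ be the limit of the deviation paths. On $y$, an inactive opponent rests. By the same lemma, an active opponent has speed $\dot y_i$ while $\chi_i>0$ and speed one while $\chi_i<0$. While $\chi_i=0$, the state is constant by (M).

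Until $\chi_i$ turns negative, $y$ is therefore the reference path run at a weakly lower speed. Flows on the reference path are nonnegative, so the delay cannot benefit player $i$. Afterwards, Lemma 6.2 bounds his continuation payoff by the reference one. That payoff is nonnegative and is reached weakly later.

So $y$ gives him no more than the reference path. By continuity of payoffs, this contradicts a gain of ε. *Q.E.D.*

## 7 Concluding Remarks

Under perfect correlation, the Markov restriction has two effects. It limits the players to payoff-relevant information, and it makes their contributions anonymous. Any idiosyncratic uncertainty of the kind studied here removes the second effect, and the first does not by itself prevent cooperation.

Our results concern what equilibria can achieve, and we do not claim uniqueness. Three questions remain open:

* whether Proposition 6.1 holds with ε = 0 for $N\ge3$;
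* what the best equilibrium is when the players start with unequal prospects;
* whether any equilibrium improves on the cut-off plan when (3) fails.

## Appendix

### Proof of Proposition 3.1(ii)

Let $M_j=\sum_if_{ij}$ be the social return to player $j$'s work. We first show that

$$x^0\le x_j<x_l\ \Longrightarrow\ M_j(x)>M_l(x).\tag{A.1}$$

Put $e_j=\alpha e^{-x_j}$ and $\kappa=r(1+1/\alpha)=(1+r)g/s-1$. Third parties have $f_{ij}\ge f_{il}$, so

$$M_j-M_l\ge\frac{P}{a(x_j)a(x_l)}\Big[\kappa(e_j-e_l)-\big(e_lw(x_j)-e_jw(x_l)\big)\Big].$$

By (2) and (3), $-(w+w')<\kappa$ on $(x^0,\infty)$. Hence

$$e_lw(x_j)-e_jw(x_l)=-\frac{e_je_l}\alpha\int_{x_j}^{x_l}(w+w')\,e^\xi\,d\xi<\kappa(e_j-e_l),$$

which proves (A.1).

For a path from $x^0\mathbf 1$, let $I(t)=\int_0^t\sum_jM_j\dot x_j\,du$. Then $\sum_iU_i=\int_0^\infty re^{-rt}I(t)\,dt$, so it suffices to show that the cut-off plan maximizes $I(t)$ for each $t$. By (4),

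$$\sum_jM_j\dot x_j=\frac d{dt}\sum_i(c_i-r\beta x_i)+r\sum_j\iota(x_j)(-\partial_jP)\,\dot x_j.$$

Here $\iota(\xi)=w(\xi)e^\xi/\alpha$ for $\xi\le0$ and $\iota(\xi)=(1-e^\xi)/\alpha$ for $\xi\ge0$. This function is decreasing.

Fix the end point $X=x(t)$. For every level $\xi\geq x^0$, replacing $x$ by the coordinatewise minimum $x\wedge\xi\mathbf 1$ gives

$$\int_0^t\sum_j1_{\{x_j<\xi\}}(-\partial_jP)\,\dot x_j\,du\le P(x^0\mathbf 1)-P(X\wedge\xi\mathbf 1).$$

Equality holds on the path $u\mapsto X\wedge(x^0+u)\mathbf 1$, and it holds on every path if $\xi\ge\max_jX_j$. Integrating against $-\iota'(\xi)\,d\xi$ shows that this path maximizes $I(t)$ among paths ending at $X$. This is the familiar index rule for search.

Now maximize over $X\in[x^0,x^0+t]^N$. Suppose a maximizer has a smallest coordinate $X_j$ strictly below a largest coordinate $X_l$. Appending a little work by $j$ cannot help, so $M_j(X)\le0$. Removing the last stretch of the path cannot help, so $M_l(X)\ge0$. This contradicts (A.1). The maximizer is therefore on the diagonal, where the cut-off plan is best. *Q.E.D.*

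To see that some condition is needed, let $N=2$, $x^0<x^*$ and $(1+r)g/s+e^{rx^*}<2$. Write $d_j=-\partial_jM_2(x^*,x^*)$. The computation behind (A.1) now gives $d_1>d_2>0$. From $(x^*-u)\mathbf 1$, joint work yields $(d_1+d_2)u^2$ up to third-order terms. Work by player 2 alone yields the larger amount $(d_1+d_2)^2u^2/(2d_2)$.

### Proof of Lemma 5.1

Let $w$, $\gamma$ and their derivatives be evaluated at $x_2$. Put

$$\pi=\frac{\alpha e^{-x_2}}{a(x_2)},\qquad\zeta=-\gamma'=\frac{\beta\pi}{a(x_2)+\beta},\qquad y=\alpha e^{rx_1-(1+r)\gamma}.$$

Integration gives $B=\beta-w\bar a$, where $\bar a=1+(r\alpha e^{-x_1}+y)/(1+r)\le a(x_1)$. Therefore

$$\Theta=-w'\bar a-w\zeta y+rw\,a(x_1)-r\beta.$$

This equals $-r\beta$ for $x_2\ge0$. Now let $x_2<0$. By (2),

$$f_{22}-\Theta=-w'\,(a(x_1)-\bar a)+w\zeta y>0.$$

So $\Theta<0$ at $x_1=\gamma(x_2)$, while $\Theta\to\infty$ as $x_1\to-\infty$. Moreover $\partial_1\Theta<0$, because $\partial_1\bar a=r(\bar a-a(x_1))\le0$, $\partial_1y>0$ and $a'<0$.

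There is thus a unique zero $\sigma(x_2)$, which is analytic by the implicit function theorem. At this zero $f_{11}$ and $f_{22}$ are positive. The latter means $x_2<\gamma(\sigma(x_2))$, which forces $\sigma\to-\infty$ as $x_2\uparrow0$.

It remains to show that $\partial_2\Theta<0$ where $\Theta=0$. Using $\partial_2y=(1+r)\zeta y$ and $\zeta'=\zeta(2\pi-1-\zeta)$, we find

$$\partial_2\Theta+\Theta=-(w''+w')\bar a+r(w'+w)a(x_1)-r\beta-\zeta y\big[2w'+(2\pi+r\zeta)w\big].$$

The first two terms are negative by (2), so

$$\partial_2\Theta+\Theta<-r\beta-2\zeta y\,(w'+\pi w).$$

We have $\zeta y\le\zeta\alpha e^{-\gamma}=\beta\pi^2e^{x_2}$. Also $-w'\le re^{-x_2}$ and $1-e^{rx_2}\le r|x_2|\le\frac r2e^{-x_2}$, so

$$0\le-(w'+\pi w)=(1-\pi)(-w')+\pi(1-e^{rx_2})\le r(1-\pi/2)e^{-x_2}.$$

Hence $\partial_2\Theta+\Theta<r\beta\,[\pi^2(2-\pi)-1]\le0$. *Q.E.D.*

### Proof of Lemma 6.1

*Existence.* For each obeying active player $j$ and each other active player $l$, let $d_{jl}$ be the left end of the lowest band whose right end is at least $x_j-x_l$. Give $j$ speed one below the ceiling $\min_l(x_l+d_{jl})$, speed zero above it, and any speed in $[0,1]$ on it. Inactive obeying players rest.

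A differential inclusion whose right-hand side is bounded and upper hemicontinuous, with nonempty compact convex values, has a solution (Aubin and Cellina, 1984, Chapter 2). Follow one until the active set changes or some difference falls to the next band, and then redefine the $d_{jl}$. The active set changes at most $N$ times. Successive changes of a given $d_{jl}$ are at least $L$ apart in time. So this defines a path for all time.

Along it, an active player is blocked exactly when he is at or above his ceiling, which gives (O1). If staying put would keep him blocked, any movement would put him strictly above the ceiling, where his speed is zero. This gives (O2).

*The estimate.* An obeying player $j$ rests while $x_j-x_l$ is in the interior of a band. So this difference never enters the interior of a band from below. It rises by at most $L$ in total, and falls by at most $\delta$ inside any one band. The upper bound follows, since $L\le3N^2\delta$.

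For the lower bound, let $D$ be the largest value of $\int(\nu-\dot x_j)^+dt$ over obeying active players. Starting from such a player, follow a chain of blockers. There are no cycles, so it ends at the deviator or at an unblocked player, whose speed is at least $\nu$. Where a difference sits at an end point of a band, the two speeds agree almost everywhere. Thus $(\nu-\dot x_j)^+$ is at most the sum of the rates at which differences $x_{j'}-x_l$, with $j'$ obeying, fall inside bands.

If $l$ obeys, such a difference falls by at most $L$, so it visits at most two bands. If $l$ is the deviator, it falls by at most $D$, so it visits at most $2+D/L$ bands. Therefore

$$D\le2N^2\delta+N\delta D/L=2N^2\delta+D/4,$$

and $D\le3N^2\delta$. *Q.E.D.*

### Proof of Lemma 6.2

Since player $i$ is inactive, $\min_jF_j\le0$ from now on. So player $j$ is active exactly when $P\cdot(e^{-x_j}-1)/a(x_j)>\beta$. The ratio $(e^{-\xi}-1)/a(\xi)$ is decreasing, so players stop in decreasing order of their initial coordinates.

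Relabel the initially active players $1,\dots,m$, with coordinates $\xi_1\ge\dots\ge\xi_m$. Let $Q_j(t)$ be the product of $a(x_l(t))$ over all players other than $j,\dots,m$. Player $j$ stops when

$$Q_j(t)\,(e^{-\xi_j-t}-1)\prod_{l=j+1}^m a(\xi_l+t)=\beta.\tag{A.2}$$

Let $t_j$ and $Q_j$ refer to the path on which $i$ rests, and $t_j'$ and $Q_j'$ to any alternative. We show by induction that $Q_j'(t_j)\le Q_j(t_j)$, which by (A.2) gives $t_j'\le t_j$. This is clear for $j=1$.

By (A.2), if $j$ stops at time $t$, then at that moment

$$Q_{j+1}=\frac{\beta\,a(\xi_j+t)}{(e^{-\xi_j-t}-1)\prod_{l>j}a(\xi_l+t)},$$

which increases in $t$. Hence

$$Q'_{j+1}(t_{j+1})\le Q'_{j+1}(t'_j)\le Q_{j+1}(t_j)=Q_{j+1}(t_{j+1}),$$

completing the induction.

Work by player $i$ thus makes every opponent stop weakly earlier, and so weakly raises $P_{-i}(t)$ at all times. Since $f_{ii}\le0$ and $w$ is nonincreasing,

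$$U_i\le w(x_i(0))\int_0^\infty re^{-rt}\big[P_{-i}(0)-P_{-i}(t)\big]\,dt.$$

Resting forever maximizes the right-hand side and attains it. *Q.E.D.*
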